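# Turning One Chord: A Simpler Proof of Uniformity for $f$-MICL

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniformity theorem of Lu et al. (2023) concerns $N\le d+1$ features on the unit sphere of $\mathbb R^d$. Under a strict convexity condition, it says that every minimizer of the negative-pair term of $f$-MICL is a regular simplex. The standard proof bounds the energy of the whole batch from below, constructs a simplex attaining the bound, and analyzes equality. We ask two questions: (1) Can both the bound and the construction be avoided? (2) How much optimality does the conclusion need? One operation answers both. Turn the line through two features about their midpoint until it is perpendicular to the other $N-2$ feature vectors. This averages their squared distances to each other feature and does not shorten their chord, so the theorem follows from the definition of strict convexity. The same proof shows that a batch which cannot be improved by moving two features is already a centered regular simplex.

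## 1 Introduction

Contrastive learning pulls two views of one sample together and pushes different samples apart. Wang and Isola (2020) named the resulting properties *alignment* and *uniformity*. Lu et al. (2023) introduced the $f$-MICL family of contrastive objectives and established uniformity for finite batches. Their main theorem (Theorem 4 there) identifies the minimizers of the negative-pair term as regular simplices.

Their argument follows the classical one from discrete energy minimization (Borodachov et al., 2019), which is also the simplest earlier proof we know. It combines an identity for the sum of all squared distances, Jensen's inequality with its equality case, and the existence of a simplex with the right edge length. This leads to two questions:

*(1) The conclusion is that all distances are equal. Can we prove this without finding the optimal energy or exhibiting an optimal configuration?*

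*(2) Is global optimality needed, or is it enough that no small group of features can be improved?*

For the first question, we improve any batch that has unequal distances by moving two of its features. The hypothesis $N\le d+1$ says that the other $N-2$ features are too few to span $\mathbb R^d$. Some direction is therefore perpendicular to all of them, and we turn our pair into that direction. Since no other feature moves, this also answers the second question.

The paper makes the following contributions:

- We prove the uniformity theorem at full strength from a perpendicular vector, a quadratic equation, and the inequality $2h(\frac{a+b}2)<h(a)+h(b)$ for $a\ne b$.
- With no additional step, the proof weakens global optimality to optimality over two features at a time. An example shows that one feature at a time is not enough.

The closest earlier idea is a rotation used by Dragnev and Musin (2019) for configurations lying in a hyperplane. We explain the difference in §3.3. The complete proof is in Appendix B.

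## 2 Negative-Pair Energy

Let $f:\mathbb R_+\to\mathbb R$ be convex with $f(1)=0$, and let $f^*(t)=\sup_{v\ge0}(vt-f(v))$. For $\mu,\sigma>0$, put $G_\sigma(t)=\mu e^{-t/(2\sigma^2)}$ and
$$h=f^*\circ f'\circ G_\sigma\quad\text{on }[0,4].$$
As this definition requires, $f$ is differentiable on $G_\sigma([0,4])$. Up to a positive factor, the negative-pair term of $f$-MICL is the *energy*
$$E(x_1,\dots,x_N)=\sum_{i\ne j}h(\|x_i-x_j\|^2).$$
As in Lu et al., the features $x_i$ range freely over the unit sphere $\mathbb S^{d-1}$ and may coincide. They form a *regular simplex* if their pairwise distances are equal and positive. This is what "distributed uniformly" means in that paper. They are *centered* if $\sum_i x_i=0$.

The functions $f^*$ and $f'$ are nondecreasing and $G_\sigma$ is decreasing, so $h$ is nonincreasing. If $h$ is strictly convex, it cannot be constant on an interval, so it is strictly decreasing.

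## 3 Uniformity

We first describe the move, then state the theorem and compare its proof with earlier ones.

### 3.1 The chord move

**Definition 1 (chord move).** Let $u$ be a unit vector orthogonal to $x_3,\dots,x_N$, and let $m=(x_1+x_2)/2$. The *chord move* replaces $x_1,x_2$ by the points $y_1,y_2$ where the line $m+\mathbb Ru$ meets the sphere. If the line is tangent, $y_1=y_2$.

The move has two effects. First, among all chords through $m$, one bisected by $m$ is shortest, so the pair gets no closer. Second, the inner product with each remaining $x_k$ is constant along the new line, so the two squared distances to $x_k$ are replaced by their average. Neither effect can raise the energy when $h$ is decreasing and convex.

### 3.2 The theorem

**Theorem 2 (uniformity).** *Let $2\le N\le d+1$, and let $h$ be strictly convex on $[0,4]$. Suppose that $x_1,\dots,x_N\in\mathbb S^{d-1}$ minimize $E$, or merely that $E$ cannot be lowered by changing at most two of them. Then they form a regular simplex. Moreover, this simplex is centered.*

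For global minimizers, the first conclusion is Theorem 4 of Lu et al., and the second appears in their proof. Appendix A recovers the other geometric facts stated there: the converse, the edge length, and the necessity of $N\le d+1$.

### 3.3 Relation to earlier proofs

**Connection with Jensen's inequality:** The classical proof has three parts.

1. Establish $\sum_{i\ne j}\|x_i-x_j\|^2=2N^2-2\|\sum_i x_i\|^2$, so that the mean squared distance is at most $c=2N/(N-1)$.
2. Apply Jensen's inequality to all $N(N-1)$ terms, or sum a supporting line of $h$ at $c$. This gives $E\ge N(N-1)h(c)$ and conditions for equality.
3. Show that the bound is attained, for instance by normalizing the vectors $e_i-\frac1N\mathbf 1\in\mathbb R^N$, computing their distances, and embedding their span in $\mathbb R^d$. Without this part, the equality conditions say nothing about minimizers.

Our proof uses none of the three. The number $c$ never appears, and convexity is applied to two numbers at a time.

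The version printed by Lu et al. includes the diagonal terms in Jensen's inequality. The resulting bound $h(2)$ on the average is never attained for strictly convex $h$. Omitting the diagonal repairs this, and our comparison is with the repaired proof.

**Connection with rotation into an unused dimension:** Dragnev and Musin (2019, proof of Theorem 2.3) consider $N\ge d+2$ points that all lie in a hyperplane through the origin. They rotate two of the points about their midpoint into the unused dimension. The distance within the pair stays fixed, and strict convexity lowers the energy. A quarter turn of their rotation is the special case of Definition 1 in which $u$ is orthogonal to *all* $N$ points.

No such $u$ exists when the batch spans $\mathbb R^d$. Our observation is that $u$ need only be orthogonal to the $N-2$ points that stay fixed, provided the chord is allowed to grow. The move is then available for every batch with $N\le d+1$, and the growth of the chord also yields centering.

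## 4 Examples

**A batch with no unused dimension.** Take $d=2$ and $(x_1,x_2,x_3)=(e_1,e_2,-e_1)$. With $u=e_2$, the move gives $y_{1,2}=(\frac12,\pm\frac{\sqrt3}2)$. The squared distance within the pair grows from $2$ to $3$, and the squared distances $4$ and $2$ to $x_3$ both become $3$. One move produces the equilateral triangle.

**One feature is not enough.** Take $d=3$ and the square $(e_1,e_2,-e_1,-e_2)$, with $h$ as in Theorem 2. If $e_1$ is replaced by a unit vector $z$, its interactions with the other features total
$$h(2+2z_1)+h(2-2z_2)+h(2+2z_2)\ \ge\ h(4)+2h(2),$$
and the right side is the value at $z=e_1$. By symmetry, no single feature can be improved. The square is not a regular simplex, so "two" cannot be replaced by "one" in Theorem 2.

## 5 Related Work

**Energy minimization.** Optimality of the regular simplex for convex decreasing functions of squared distance is classical. See Cohn and Kumar (2007) and Borodachov et al. (2019, Theorem 2.4.1). Musin (2020, Theorem 4.1) phrases the argument through majorization, starting from the same bound on the sum of squared distances.

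**Contrastive learning.** Awasthi et al. (2022) use that bound and Jensen's inequality to obtain simplices for equally likely latent classes. Another route treats the loss as a convex function of the Gram matrix. Nguyen et al. (2026) and Vock et al. (2026) prove that the optimal Gram matrix is unique for contrastive losses with imbalanced classes. Those settings go beyond ours, but Theorem 2 needs no matrix relaxation or rank argument.

**Symmetrization.** Proving that an extremal simplex is regular by improving two unequal adjacent edges is an old strategy, associated with Steiner symmetrization. Borodachov (2022, proof of Lemma 4.1) uses it for a volume problem. We follow this strategy with an extension of the Dragnev–Musin rotation. We are not aware of an earlier proof of Theorem 2 by this move.

## 6 Conclusion

Uniformity for $f$-MICL follows from one operation on two features. The dimension hypothesis supplies a perpendicular direction, strict convexity equalizes the distances, and monotonicity rules out collapse and centers the simplex.

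**Limitations and future work.** The classical proof is also short, and our gain lies in needing fewer and more elementary ingredients. In exchange, the classical proof gives an explicit lower bound directly, even when $h$ is not strictly convex. The chord move need not be small, so Theorem 2 makes no claim about gradient descent. It would be interesting to know how quickly repeated chord moves can approach the simplex.

## A Additional theoretical results

The proof of Theorem 2 does not use this appendix.

**Proposition 3 (converse and sharpness).** *Let $h$ be strictly convex on $[0,4]$. If $2\le N\le d+1$, minimizers of $E$ exist and are exactly the centered regular simplices, whose squared edge length is $2N/(N-1)$. If $N\ge d+2$, no $N$ points of $\mathbb S^{d-1}$ form a regular simplex.*

*Proof.* The derivative $f'$ is monotone and has the intermediate value property, so it is continuous. Since $f^*(f'(v))=vf'(v)-f(v)$, the function $h$ is continuous. Thus $E$ has a minimizer by compactness, and for $N\le d+1$ Theorem 2 shows that it is a centered regular simplex.

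In any centered regular simplex, the common inner product $\rho$ satisfies $0=x_1\cdot\sum_i x_i=1+(N-1)\rho$. The squared edge length is therefore $2-2\rho=2N/(N-1)$. All such simplices have the same energy, so all are minimizers.

If $N\ge d+2$, then $x_2,\dots,x_N$ are linearly dependent, so there is a nontrivial relation $\sum_i\lambda_ix_i=0$ with $\lambda_1=0$. For a regular simplex with common inner product $\rho<1$, taking the inner product with $x_j-x_1$ gives $(1-\rho)\lambda_j=0$ for every $j\ge 2$. This is a contradiction. ∎

## B Proofs

**Theorem 2 (uniformity).** *Let $2\le N\le d+1$, and let $h$ be strictly convex on $[0,4]$. Suppose that $x_1,\dots,x_N\in\mathbb S^{d-1}$ minimize $E$, or merely that $E$ cannot be lowered by changing at most two of them. Then they form a regular simplex. Moreover, this simplex is centered.*

*Proof.* Recall from §2 that $h$ is strictly decreasing. Take any two of the features, label them $x_1,x_2$, and let $m$ be their midpoint. Since $N-2<d$, there is a unit vector $u$ orthogonal to all the others.

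The equation $\|m+tu\|^2=1$ is a monic quadratic in $t$ with discriminant $4-4\|m\|^2+4(m\cdot u)^2\ge0$. Its roots give unit vectors $y_1,y_2$ on the line $m+\mathbb Ru$. The discriminant is the squared difference of the roots, and $4-4\|m\|^2=\|x_1-x_2\|^2$. Hence
$$\|y_1-y_2\|^2=\|x_1-x_2\|^2+4(m\cdot u)^2.\tag{1}$$
For $k\ge3$ we have $u\cdot x_k=0$, so
$$\|y_1-x_k\|^2=\|y_2-x_k\|^2=2-2m\cdot x_k=\frac{\|x_1-x_k\|^2+\|x_2-x_k\|^2}{2}.\tag{2}$$

Replace $x_1,x_2$ by $y_1,y_2$. By (1), the interaction within the pair does not increase. By (2) and strict convexity, the pair's total interaction with $x_k$ strictly decreases unless $\|x_1-x_k\|=\|x_2-x_k\|$, in which case it is unchanged. Since $E$ cannot decrease, this equality holds for every $k\ge3$.

The pair was arbitrary, so any two edges with a common vertex have equal length. Two disjoint edges both meet a third, so all edges have equal length. This length is positive, since otherwise replacing $x_1$ by $-x_1$ would lower $E$. Thus the features form a regular simplex, which proves the theorem of Lu et al.

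For the additional claim of centering, note that (1) forces $m\cdot u=0$, or $E$ would again decrease. This holds for every unit $u$ orthogonal to $x_3,\dots,x_N$, so $x_1+x_2$ lies in their span (which is $\{0\}$ if $N=2$). Hence $\sum_i\lambda_ix_i=0$ for some coefficients with $\lambda_1=1$. Let $\rho<1$ be the common inner product. Taking the inner product with $x_1-x_j$ gives $(1-\rho)(1-\lambda_j)=0$. So every $\lambda_j=1$, and $\sum_i x_i=0$. ∎
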